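# A short proof of stable recovery for CoverBLIP under a bi-Lipschitz embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoverBLIP is a projected gradient method with $(1+\epsilon)$-approximate projections and an adaptive step size. Its main guarantee, due to Golbabaee, Chen, Wiaux and Davies, is linear convergence up to the noise level. It requires a well-conditioned bi-Lipschitz embedding, a small $\epsilon$, a starting point in the model and a large enough initial step. We prove this guarantee with one quadratic identity and the triangle inequality. The shorter argument also relaxes the embedding condition and improves both constants in the error bound. The original statement prints $\sqrt{\epsilon+\epsilon^2}$ where its proof assumes $\sqrt{2\epsilon+\epsilon^2}$. We prove the theorem with the latter expression. We show that the printed version is false in general, but true whenever the step-size shrinkage factor is at least $10/9$.

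## 1. Introduction

Magnetic Resonance Fingerprinting (MRF) [10] estimates tissue parameters by matching undersampled measurements to a large dictionary of simulated responses. The reconstruction can be computed by the Iterative Projected Gradient (IPG) algorithm, at the price of one dictionary search per voxel and iteration [11]. Golbabaee, Chen, Wiaux and Davies [1] made these searches approximate and selected the step size by backtracking. They called the resulting method CoverBLIP. Their main theorem is not specific to MRF. It gives stable recovery over an arbitrary, possibly non-convex, model under a bi-Lipschitz embedding assumption.

The proof in [1] bounds the new residual from above and from below, completes a square on each side, and estimates the gradient separately. Along the way one quantity, the norm $a$ of the current error in measurement space, is estimated twice in opposite directions.

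We leave $a$ unestimated until the last line. In the noiseless case, an exact projection contributes $-a^2$ to the bound on the squared residual. Inexactness costs at most $\delta^2a^2$, where $\delta<1$ measures the inaccuracy of the projection, so the first term absorbs the second. Noise is then separated by a single triangle inequality in $\mathbb R^3$.

The resulting proof occupies Sections A.1 and A.2. It uses no outside result and has no case distinction. With embedding constants $\alpha\le\beta$ and shrinkage factor $\zeta$, it gives the following improvements.

| | [1] | This paper |
|---|---|---|
| Embedding condition | $\zeta\beta<(2-2\delta+\delta^2)\alpha$ | $\zeta\beta<(2-\delta^2)\alpha$ |
| Rate | $\sqrt{\zeta\beta/\alpha-1}+\delta$ | $\sqrt{\zeta\beta/\alpha-1+\delta^2}$ |
| Noise constant | $2\sqrt\beta/\alpha+\delta/\sqrt\alpha$ | $(1+\sqrt{1+\delta^2})/\sqrt\alpha$ |

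Both columns assume a starting point in the model, an initial step of at least $(\zeta\beta)^{-1}$, and $\sqrt{2\epsilon+\epsilon^2}\le\delta\sqrt\alpha/\|\mathcal A\|$, where $\mathcal A$ is the forward operator. The proof in [1] uses all three assumptions. The statement in [1] drops the factor 2 in front of $\epsilon$, and in that form it is false (Proposition 4.6).

Section 2 discusses earlier proofs. Section 3 describes the algorithm and the theorem of [1]. Section 4 states our results, Section 5 gives converse examples, and Section 6 concludes. The convergence proofs are in the supplementary materials.

## 2. Related works

The surrogate function that we use goes back to Daubechies, Defrise and De Mol [6]. It also appears in [1], in the proof that the residuals decrease monotonically. Comparing the new iterate with the true signal in such a quadratic model is the approach of Garg and Khandekar [5] for sparse vectors. Blumensath [4] applied it to general unions of subspaces under the condition $\beta<1.5\alpha$. The backtracking rule comes from normalized iterative hard thresholding [7].

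Projections with multiplicative error were analysed by Giryes et al. [8] for cosparse signals and by Becker, Cevher and Kyrillidis [9] for low-rank matrices. We take from these works the idea of bounding the projection error by the spectral norm times the residual. They run a recursion on the residual and distinguish whether it exceeds a multiple of the noise level. Passing from residual to signal error by the triangle inequality is also standard; see [9, Corollary 1].

The closest work is that of Golbabaee and Davies [2], who treat arbitrary models with a fixed step size. The proof in [1] adapts theirs, and like that proof we test the approximate projection against both the target and the current iterate. Theorem 2 of [2] has the correct expression $\sqrt{2\epsilon+\epsilon^2}$, while its restatement in [3] has the same misprint as [1].

Our contribution is the way the estimate is closed. We know of no earlier argument that reaches the constants of [1] without a separate gradient estimate in signal space.

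## 3. Reconstruction model

Let $\mathcal A$ be a nonzero linear map between real or complex Euclidean spaces, with adjoint $\mathcal A^H$ and spectral norm $\|\mathcal A\|$. We write $\langle\cdot,\cdot\rangle$ for the real part of the inner product. Given measurements $Y$ and a model set $\mathcal C$, the aim is to minimize $\|Y-\mathcal A(X)\|$ over $X\in\mathcal C$.

**Definition 3.1.** The pair $(\mathcal A,\mathcal C)$ is *bi-Lipschitz* with constants $0<\alpha\le\beta$ if
$$
\alpha\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\qquad\text{for all }X,X'\in\mathcal C.
$$

### 3.1. Inexact iterations

Fix $\epsilon\ge0$. An inexact IPG iteration with step $\mu_k>0$ forms
$$
Z^k=X^k-\mu_k\mathcal A^H\big(\mathcal A(X^k)-Y\big)
$$
and returns any point satisfying
$$
X^{k+1}\in\mathcal C,\qquad\|X^{k+1}-Z^k\|\le(1+\epsilon)\operatorname{dist}(Z^k,\mathcal C).\tag{1}
$$
Throughout we set $\phi:=\sqrt{2\epsilon+\epsilon^2}$, so that $(1+\epsilon)^2=1+\phi^2$.

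In CoverBLIP, $\mathcal C$ is the set of matrices whose rows are nonnegative multiples of dictionary atoms, and the projection uses cover tree searches. The theorem of [1] concerns any iteration of the form (1).

### 3.2. Adaptive step size

Fix an initial step $\mu$ and a factor $\zeta>1$. At each iteration, try $\mu_k=\mu,\ \mu/\zeta,\ \mu/\zeta^2,\dots$ and accept the first trial for which
$$
\mu_k<\frac{\|X^{k+1}-X^k\|^2}{\|\mathcal A(X^{k+1}-X^k)\|^2}.\tag{2}
$$
The analysis in [1] treats this ratio as always lying in $[\beta^{-1},\alpha^{-1}]$. Accordingly, if a trial returns $X^k$ itself, we read $0/0$ as any number in that interval. One can use the value of the ratio at a fixed pair of distinct points of $\mathcal C$.

### 3.3. The recovery guarantee

The following is the adaptive step-size theorem of [1, Section 5], with the misprint corrected.

**Theorem 3.2.** *Let $(\mathcal A,\mathcal C)$ be bi-Lipschitz. Suppose that for some $\delta\in[0,1)$,*
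$$
\phi\le\delta\sqrt\alpha/\|\mathcal A\|\tag{3}
$$
*and $\zeta\beta<(2-2\delta+\delta^2)\alpha$. Run (1) with the adaptive step size from $X^0=0\in\mathcal C$, with $\mu\ge(\zeta\beta)^{-1}$. Let $X_\star$ minimize $\|Y-\mathcal A(X)\|$ over $\mathcal C$, and put $w=\|Y-\mathcal A(X_\star)\|$. Then for all $k\ge0$,*
$$
\|X^k-X_\star\|\le\rho^k\|X_\star\|+\frac{\kappa_w}{1-\rho}\,w,\tag{4}
$$
*where*
$$
\rho=\sqrt{\frac{\zeta\beta}{\alpha}-1}+\delta,\qquad\kappa_w=\frac{2\sqrt\beta}{\alpha}+\frac{\delta}{\sqrt\alpha}.
$$

The requirements on $X^0$ and $\mu$ are implicit in [1], whose proof treats every iterate as feasible and starts from a large step. Section 5.2 shows that neither can be omitted.

## 4. Convergence of CoverBLIP

All our convergence results follow from one estimate for a single iteration, proved in Section A.1.

**Proposition 4.1.** *Let $(\mathcal A,\mathcal C)$ be bi-Lipschitz, let $X^k,X_\star\in\mathcal C$ be arbitrary, and put $w=\|Y-\mathcal A(X_\star)\|$. Let $\lambda\ge\beta$ and $\eta\in[0,1]$. Suppose that an iteration (1) satisfies*
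$$
\mu_k\|\mathcal A(X^{k+1}-X^k)\|^2\le\|X^{k+1}-X^k\|^2,\qquad\mu_k^{-1}\le\lambda,\qquad\phi^2\mu_k\|\mathcal A\|^2\le\eta^2.\tag{5}
$$
*Then*
$$
\|X^{k+1}-X_\star\|\le\sqrt{\frac\lambda\alpha-1+\eta^2}\;\|X^k-X_\star\|+\frac{1+\sqrt{1+\eta^2}}{\sqrt\alpha}\,w.\tag{6}
$$

Under (3), the adaptive scheme satisfies (5) with $\lambda=\zeta\beta$ and $\eta=\delta$. This gives the main result, proved in Section A.2.

**Theorem 4.2.** *Let $(\mathcal A,\mathcal C)$ be bi-Lipschitz. Suppose that (3) holds for some $\delta\in[0,1)$ and that $\zeta\beta<(2-\delta^2)\alpha$. Run (1) with the adaptive step size from any $X^0\in\mathcal C$, with $\mu\ge(\zeta\beta)^{-1}$. Then for every $X_\star\in\mathcal C$ and all $k\ge0$,*
$$
\|X^k-X_\star\|\le\bar\rho^{\,k}\|X^0-X_\star\|+\frac{\bar\kappa}{1-\bar\rho}\,\|Y-\mathcal A(X_\star)\|,\tag{7}
$$
*where*
$$
\bar\rho=\sqrt{\frac{\zeta\beta}\alpha-1+\delta^2},\qquad\bar\kappa=\frac{1+\sqrt{1+\delta^2}}{\sqrt\alpha}.
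$$
*In particular, Theorem 3.2 holds.*

**Remark 4.3.** Inexactness now enters the embedding condition only at second order in $\delta$. For $\delta=1/2$, the threshold for $\zeta\beta/\alpha$ rises from $5/4$ to $7/4$.

**Remark 4.4.** The gradient estimate in [1] uses
$$
\|\mathcal A(X^k-X_\star)\|\le\mu_k^{-1/2}\|X^k-X_\star\|
$$
and attributes it to (2). However, (2) controls only the direction $X^{k+1}-X^k$. That step therefore needs a further argument when $\mu_k>\beta^{-1}$. Our proof does not use this inequality.

The fixed-step guarantee that [1] quotes from [2] is another case of Proposition 4.1; see Section A.3.

**Corollary 4.5.** *Let $(\mathcal A,\mathcal C)$ be bi-Lipschitz, let $X^0=0\in\mathcal C$, and assume (3) with $\delta\in[0,1)$. Use a fixed step $\mu$ with $((2-2\delta+\delta^2)\alpha)^{-1}<\mu\le\beta^{-1}$. Then (4) holds with*
$$
\rho=\sqrt{\frac1{\mu\alpha}-1}+\delta,\qquad\kappa_w=\frac{2\sqrt\beta}\alpha+\sqrt\mu\,\delta.
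$$

Finally, we consider the hypothesis as printed in [1].

**Proposition 4.6.** *In Theorem 3.2, replace (3) by*
$$
\sqrt{\epsilon+\epsilon^2}\le\delta\sqrt\alpha/\|\mathcal A\|.\tag{8}
$$

*(a) The resulting statement is true when $\delta\le2\sqrt{\zeta\beta/\alpha-1}$, and in particular whenever $\zeta\ge10/9$.*

*(b) It is false in general. The iterates can diverge even when $\mathcal C$ is a line and $w=0$.*

Part (a) is proved in Section A.4 and part (b) in Section 5.1.

## 5. Converse examples

These examples show the limits of the results above. None is used in the convergence proofs.

### 5.1. The printed hypothesis

We sharpen the converse example of [2, Section IV-D]. Take
$$
\mathcal C=\mathbb R\times\{0\},\qquad\mathcal A(u,v)=u+5v,\qquad Y=1.
$$
Then $\alpha=\beta=1$, $\|\mathcal A\|^2=26$, $X_\star=(1,0)$ and $w=0$. Choose $\epsilon=1/40$, $\delta=5/6$, $\zeta=1.01$ and $\mu=1$. We have
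$$
(\epsilon+\epsilon^2)\|\mathcal A\|^2=\frac{1066}{1600}<\frac{25}{36}=\delta^2,\qquad\zeta<\frac{37}{36}=2-2\delta+\delta^2.
$$
So the printed hypotheses hold, and (4) predicts an error of at most $(14/15)^k$.

The map $(u,v)\mapsto(u-\frac9{40}v,\,0)$ moves each point by $\frac{41}{40}|v|$, so it satisfies (1). The ratio in (2) equals 1, and hence $\mu_k=1/\zeta$. If $X^k=(1-r,0)$, then
$$
Z^k=(1-r+\mu_kr,\ 5\mu_kr),\qquad X^{k+1}=\big(1-(1+\mu_k/8)\,r,\ 0\big).
$$
Starting from $X^0=0$, the error is $(1+\frac1{8\zeta})^k$, which tends to infinity. This proves Proposition 4.6(b).

### 5.2. The initialization

Let $\epsilon=\delta=0$, $\zeta=1.01$ and $Y=1$. In both examples below, $\alpha=\beta=\|X_\star\|=1$ and $w=0$. Thus (4) would give $\|X^1-X_\star\|\le0.1$.

*A small initial step.* Take $\mathcal C=\mathbb R$, $\mathcal A$ the identity and $\mu=1/2$. Then $\|X^1-X_\star\|=1/2$.

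*A starting point outside the model.* Take $\mathcal C=\mathbb R\times\{1\}$, $\mathcal A(u,v)=u+v$ and $\mu=1$, so that $X_\star=(0,1)$. From $X^0=0$, a trial step $t$ returns $(t,1)$. The ratio in (2) is $(1+t^2)/(1+t)^2\ge1/2$. The accepted step is therefore at least $1/(2\zeta)>0.49$, and it equals $\|X^1-X_\star\|$.

### 5.3. Sharpness of the one-step estimate

Normalize $\alpha=1$. Fix $\lambda>1$ and $\eta>0$ with $\lambda-1+\eta^2<1$. We show that neither coefficient in (6) can be lowered under the hypotheses (5). This claim concerns a single iteration, not the long-run rate of the adaptive scheme.

*The noise coefficient.* Choose $\epsilon$ so that $\phi=\eta$. Let $\mathcal A$ be the identity on $\mathbb R$, with $\mathcal C=\{0,2+\epsilon\}$, $Y=1$, $\mu_k=1$ and $X^k=X_\star=0$. Then $w=1$ and $Z^k=1$. The point $X^{k+1}=2+\epsilon=1+\sqrt{1+\eta^2}$ satisfies (1) and (5), and gives equality in (6).

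*The contraction factor.* Take $s>0$ with $\lambda-1\le s^2<\lambda-1+\eta^2$. Since $1<(1+s)/\sqrt\lambda<1+s$, there are linearly independent $U,V\in\mathbb R^2\times\{0\}$ with
$$
\|U\|=1,\qquad\|V\|=s,\qquad\|U-V\|=(1+s)/\sqrt\lambda.
$$
Let $\mathcal C=\{0,U,V\}$. Define $\mathcal A:\mathbb R^3\to\mathbb R$ by $\mathcal A(U)=1$, $\mathcal A(V)=-s$ and $\mathcal A(0,0,1)=M>0$. This pair is bi-Lipschitz with constants $1$ and $\lambda$.

Take $Y=0$, $X_\star=0$, $X^k=U$ and $\mu_k=1/\lambda$. Choose $\epsilon$ so that $\phi^2\mu_k\|\mathcal A\|^2=\eta^2$. The function $\mathcal L$ in (9) below takes the values $\lambda-1$, $1$ and $s^2$ at $0$, $U$ and $V$. Hence $V$ satisfies (1) exactly when
$$
s^2-(\lambda-1)\le\phi^2\mu_k^{-1}\operatorname{dist}(Z^k,\mathcal C)^2.
$$
The third coordinate of $Z^k$ is $-\mu_kM$. So the right side is at least $\eta^2M^2/\|\mathcal A\|^2$, which tends to $\eta^2$ as $M\to\infty$. For large $M$, the choice $X^{k+1}=V$ therefore satisfies (1) and (5). It multiplies the error by $s$, which can be arbitrarily close to $\sqrt{\lambda-1+\eta^2}$.

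## 6. Conclusions and future directions

Under a bi-Lipschitz embedding and condition (3), the cost of an approximate projection is absorbed by a negative term already present in the standard surrogate. This gives a short common proof of the adaptive and fixed-step guarantees, and improves the constants.

Condition (3) involves the full spectral norm, and our converse examples use adversarial projections. It would be useful to know whether cover tree searches on MRF dictionaries allow a weaker condition.

## Supplementary materials

## A. Proof of the convergence results in Section 4

### A.1. Proof of Proposition 4.1

Put $e=\|X^k-X_\star\|$, $a=\|\mathcal A(X^k-X_\star)\|$ and $b=\sqrt{\lambda e^2-a^2}$, which is real because $\lambda\ge\beta$. We have the identity
$$
\begin{aligned}
\mathcal L(X)&:=\|Y-\mathcal A(X)\|^2+\mu_k^{-1}\|X-X^k\|^2-\|\mathcal A(X-X^k)\|^2\\
&\phantom{:}=\mu_k^{-1}\|X-Z^k\|^2+\text{const},
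\end{aligned}\tag{9}
$$
since up to a constant both lines equal $\mu_k^{-1}\|X-X^k\|^2+2\langle\mathcal A(X-X^k),\,\mathcal A(X^k)-Y\rangle$.

By (1), the point $X^{k+1}$ therefore minimizes $\mathcal L$ over $\mathcal C$ up to an additive error $\phi^2\mu_k^{-1}\operatorname{dist}(Z^k,\mathcal C)^2$. This error is at most $\eta^2(a+w)^2$, because $\operatorname{dist}(Z^k,\mathcal C)\le\|Z^k-X^k\|\le\mu_k\|\mathcal A\|(a+w)$. The first two conditions in (5) now give
$$
\|Y-\mathcal A(X^{k+1})\|^2\le\mathcal L(X^{k+1})\le\mathcal L(X_\star)+\eta^2(a+w)^2\le b^2+\eta^2(a+w)^2+w^2.
$$
The right side is the squared length of $(b,\eta a,0)+(0,\eta w,w)\in\mathbb R^3$. By the triangle inequality,
$$
\sqrt\alpha\,\|X^{k+1}-X_\star\|\le\|Y-\mathcal A(X^{k+1})\|+w\le\sqrt{b^2+\eta^2a^2}+\big(1+\sqrt{1+\eta^2}\big)w.
$$
Finally, $b^2+\eta^2a^2=\lambda e^2-(1-\eta^2)a^2\le(\lambda-\alpha+\eta^2\alpha)e^2$. Dividing by $\sqrt\alpha$ gives (6). ∎

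### A.2. Proof of Theorems 4.2 and 3.2

The ratio in (2) lies in $[\beta^{-1},\alpha^{-1}]$. So a rejected step is at least $\beta^{-1}$, and an accepted step is less than $\alpha^{-1}$. The search therefore ends, with $(\zeta\beta)^{-1}\le\mu_k<\alpha^{-1}$. Together with (2) and (3), this gives (5) for $\lambda=\zeta\beta$ and $\eta=\delta$. Since $\bar\rho<1$, iterating (6) gives (7).

Under the hypotheses of Theorem 3.2 we have $\bar\rho\le\rho<1$ and $\bar\kappa\le(2+\delta)/\sqrt\alpha\le\kappa_w$. Hence (7) applies, and with $X^0=0$ it implies (4). ∎

### A.3. Proof of Corollary 4.5

Since $\mu\le\beta^{-1}$, the conditions (5) hold with $\lambda=1/\mu$ and $\eta=\delta\sqrt{\mu\alpha}\le\delta$. The first coefficient in (6) is then at most $\rho<1$. The second is at most $(2+\eta)/\sqrt\alpha\le\kappa_w$. Iterating gives (4). ∎

### A.4. Proof of Proposition 4.6(a)

Put $q=\sqrt{\zeta\beta/\alpha-1}$, so that $\rho=q+\delta<1$. If $\delta\le2q$, then
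$$
q^2+2\delta^2\le(q+\delta)^2<1.
$$
Since $\phi^2\le2(\epsilon+\epsilon^2)$, condition (8) implies (3) with $\sqrt2\,\delta$ in place of $\delta$. Theorem 4.2 thus applies with $\sqrt2\,\delta$. Its constants satisfy
$$
\bar\rho=\sqrt{q^2+2\delta^2}\le\rho,\qquad\bar\kappa=\frac{1+\sqrt{1+2\delta^2}}{\sqrt\alpha}\le\frac{2+\delta}{\sqrt\alpha}\le\kappa_w,
$$
which proves (4). If $\zeta\ge10/9$, then $q\ge1/3$, and so $\delta<1-q\le2q$. ∎
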